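# Optimal pulse trains and a cube-root frequency law for the pain gate with a fast T-cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal control problem of G. Díaz and J.I. Díaz for the Gate Control Theory of Pain selects a stimulation frequency. We study the limit of a small T-cell time constant $\tau_T$. We assume concave inhibitory responses, a convex excitatory response, proportional small-fibre synapses, a stimulation weight below a positive firing threshold, a sufficiently wide control range and a terminal cost of order $\tau_T$. Every optimal control then alternates between bang arcs and singular arcs. To leading order it produces pain episodes at the rate $\nu(t)\,\tau_T^{-1/3}\tau_I^{-2/3}$, where $\nu\ge0$ is explicit in terms of a limit system. For a silent excitatory cell and a long horizon, $\nu$ is nontrivial exactly on a nonempty interval of weights. On that interval every optimal control is exactly periodic between an entry phase and an exit phase, and uniqueness fails along a sequence $\tau_T\to0$.

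## 1. Introduction and some preliminaries

This paper concerns the optimal stimulation of the pain gate of Melzack and Wall [MW], in the model of Britton and Skevington [BS]. In the notation of [DD], the excitatory, inhibitory and T-cell potentials satisfy

$$
\begin{cases}
\tau_E\dot V_E=-V_E+V_{E0}+g_{sE}(x_s),\\
\tau_I\dot V_I=-V_I+C_I+G_T(V_T),\\
\tau_T\dot V_T=-V_T+V_{T0}-G_I(V_I)+G_E(V_E)+g_{sT}(x_s)+g_{lT}(x_l).
\end{cases}
$$

Díaz and Díaz [DD] take the small-fibre input $x_s(t)\in[\underline{x_s},\overline{x_s}]$ as the control and minimize

$$
\int_0^{t_f}\Big(\tfrac12V_T^2-Q\,g_{sT}(x_s)\Big)dt+S\big(V_T(t_f)\big).
$$

Their motivation is neurostimulation. Stimulators deliver pulses, but nothing in this problem is periodic, and the steady state under a constant input is stable. *Does the problem nevertheless select a pulse train, and if so at which frequency?*

We show that it can, when $\tau_T/\tau_I$ is small and assumptions (A)–(D) and (U) below hold. The cause is the firing threshold of the T-cell. Short episodes above threshold recruit inhibition, and this allows more stimulus to be delivered between episodes. The control bounds make each passage through the threshold costly, while the concavity of the inhibition penalizes long episodes. The balance of the two effects fixes the frequency.

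Section 2 states the assumptions. Section 3 studies a limit system and locates the weights $Q$ that lead to pulses. Section 4 contains the main results: the structure of all optimal controls (Theorem 2) and the frequency law (Theorem 3). For a silent excitatory cell, a weight in the pulsing interval and a long horizon, it also proves exact periodicity and non-uniqueness (Theorems 4 and 5). These results contradict the single-switch statement of [DD, Theorem 5]; see Remark 3.

The closest earlier work is variational. Müller [Mu] proved that minimizers of $\int\varepsilon^2v''^2+(v'^2-1)^2+v^2$ are periodic, with period of order $\varepsilon^{1/3}$. Ren and Wei [RW] treated unequal phase fractions, and Alberti and Müller [AM] found the local period for variable coefficients; see also [BSS], [MTV] and [Br]. The exponent $1/3$ and the sawtooth construction come from this literature, and the pricing of transitions follows the idea of [Mo]. Those theorems do not apply here. There is no gradient penalty, the wells are created and moved by the co-states, and the interfaces are bang arcs of a nonsmooth Pontryagin system. In control theory, averaging describes limit values of singularly perturbed problems [AG], and periodic controls are known to suffice for planar long-run averages [AB]. For the gate we obtain the next term of the value, the frequency, and the form of every finite-horizon minimizer.

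## 2. On the model and its assumptions

We take $\tau_I$ as the unit of time and put $\varepsilon=\tau_T/\tau_I$, $\tau=\tau_E/\tau_I$, $T=t_f/\tau_I$. Let

$$
e=V_E-V_{E0},\quad y=V_I-C_I,\quad z=V_T,\quad u=g_{sT}(x_s)\in[u_-,u_+]\subset[0,\infty),
$$

$$
G=G_T,\quad H(y)=G_I(C_I+y)-V_{T0}-g_{lT}(x_l),\quad E(e)=G_E(V_{E0}+e).
$$

We assume throughout:

- **(A)** $G$ is continuous and bounded, and vanishes on $(-\infty,\theta]$. On $[\theta,\infty)$ it is $C^2$, with $G'>0\ge G''$. Moreover $0<Q<\theta$.
- **(B)** $H$ is $C^2$ on $[0,\sup G]$, with $H'>0>H''$.
- **(C)** $g_{sE}=\kappa g_{sT}$ with $\kappa>0$. On $[0,\kappa u_+]$, $E$ agrees with a convex nondecreasing $C^2$ function on $\mathbb R$ with bounded derivative, which we also call $E$.
- **(D)** $S=\tau_TS_1$ for a fixed $C^1$ function $S_1$. The initial state is $e(0)=y(0)=0$, with $z(0)$ fixed.

The excitatory cell is called *silent* if $E\equiv0$. With $R=H(y)-E(e)$, the problem becomes

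$$
\tau e'=-e+\kappa u,\qquad y'=-y+G(z),\qquad \varepsilon z'=u-z-R, \tag{1}
$$

$$
J_\varepsilon(u)=\int_0^T\big(\tfrac12z^2-Qu\big)dt+\varepsilon S_1(z(T))\ \to\ \min .
$$

The states are bounded, and $y,e$ are Lipschitz, uniformly in $\varepsilon$ and $u$. Since $u$ enters linearly, optimal controls exist by weak* compactness.

**Remark 1.** Assumptions (A) and (B) hold for threshold-linear firing rates, $\tanh$ synapses and a linear descending control, as in the examples of [DD], under two provisos. The inhibitory cell must be tonically active, that is, $C_I$ must exceed its threshold. Also, $V_T$ must be measured from a subthreshold level such as rest, so that $\theta>0$ and the cost $\frac12V_T^2$ increases with pain. This differs from the millivolt origin used in the figures of [DD]. The scaling of $S$ in (D) matches the hypothesis $S'<\tau_TQ$ made there. □

## 3. Dynamics of the limit states

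For $0\le p<\theta$ and $\lambda\ge0$ let

$$
W(z;p,\lambda)=\tfrac12(z-p)^2-\lambda G(z).
$$

On $z\le\theta$ its minimum is $0$, attained at $p$. On $z\ge\theta$ we have $W''\ge1$; let $b(p,\lambda)$ be the minimizer there and $m(p,\lambda)$ the minimum. The function $b$ is Lipschitz, is nondecreasing in $\lambda$, and is $C^1$ where $b>\theta$. We have $\nabla m=(p-b,-G(b))$, and $m\le0$ implies $b>\theta$.

In the limit $\varepsilon\to0$, the T-cell will spend a fraction $a(t)\in[0,1]$ of its time at $b$ and the rest at $p$. Writing $Z=p+a(b-p)$ and $r=H(\bar y)-E(\bar e)$, we are led to

$$
\begin{cases}
\bar y'=-\bar y+aG(b), & \tau\bar e'=-\bar e+\kappa(Z+r),\\
\lambda'=\lambda-pH'(\bar y), & \tau p'=(1+\kappa E'(\bar e))\,p-Q,\\
a=1\ \text{ if } m<0, & a=0\ \text{ if } m>0.
\end{cases} \tag{2}
$$

Below, $c$ and $C$ denote positive constants independent of $\varepsilon$.

**Theorem 1 (Existence and uniqueness of the limit state).** *System (2) has a unique solution with $\bar y(0)=\bar e(0)=0$, $\lambda(T)=0$ and $p(T)=Q$. It is bounded independently of $T$, and $Q/(1+\kappa\sup E')\le p\le Q$.*

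*Proof.* Replace the rule for $a$ by a continuous function of $m$, with values in $[0,1]$, that agrees with the rule for $|m|\ge1/n$. Given a continuous pair $(p,\lambda)$ with values in $[0,Q]\times[0,QH'(0)]$, solve the first line of (2) forwards and then the second backwards. This defines a continuous compact map of the set of such pairs into itself, so Schauder's theorem gives a fixed point. As $n\to\infty$, a subsequence converges uniformly, with $a$ converging weakly*, to a solution. The bounds follow by comparison.

Let $\delta$ denote the difference of two solutions of (2). Then

$$
\Big(\delta\lambda\,\delta\bar y+\frac\tau\kappa\,\delta p\,\delta\bar e\Big)'
=\big[\delta p\,\delta Z+\delta\lambda\,\delta(aG(b))\big]+\big[\delta p\,\delta H-\delta(pH')\,\delta\bar y\big]+\big[\delta(pE')\,\delta\bar e-\delta p\,\delta E\big].
$$

The first bracket is nonnegative, because $(Z,aG(b))$ is a subgradient of the convex function $(p,\lambda)\mapsto\max_z(pz+\lambda G(z)-z^2/2)$. The third equals $p_1(E_1'\delta\bar e-\delta E)+p_2(\delta E-E_2'\delta\bar e)$, a sum of two nonnegative terms. The second is analogous. Hence

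$$
\Big(\delta\lambda\,\delta\bar y+\frac\tau\kappa\,\delta p\,\delta\bar e\Big)'\ge c\big((\delta\bar y)^2+\delta E'\,\delta\bar e\big). \tag{3}
$$

For equal boundary data this gives $\delta\bar y=0$ and $\delta E'=0$. The equations then identify $p$, $\lambda$, $a$ and $\bar e$, in that order. □

We next determine when $0<a<1$. For $0<p<\theta$, the number $m(p,\lambda)$ has the sign of $\lambda_*-\lambda$, where

$$
\lambda_*(p)=\min_{z>\theta}\frac{(z-p)^2}{2G(z)}.
$$

The minimizer $b_*$ solves $b-2G(b)/G'(b)=p$, whose left side is strictly decreasing in $b$. Thus $g_*=G(b_*)$ decreases with $p$, and $H'(g_*)$ increases while staying in $(0,H'(0))$. On the other hand, $\lambda_*/p$ decreases strictly from $+\infty$ to $0$; for the last limit, test with $z=2\theta-p$. Therefore the condition

$$
H'(g_*)<\lambda_*/p<H'(0) \tag{4}
$$

defines a **nonempty** interval $p\in(Q_-,Q_+)\subset(0,\theta)$. For such $p$ we define $y_*$ and $a_*\in(0,1)$ by

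$$
pH'(y_*)=\lambda_*,\qquad a_*=y_*/g_*.
$$

**Proposition 1 (Silent excitatory cell).** *Let $E\equiv0$, so that $p\equiv Q$.*

*a) If $Q\in(Q_-,Q_+)$, there are $T_1,T_2>0$ such that, for every $T>T_1+T_2$,*

$$
m<0\ \text{ on }[0,T_1),\qquad (\bar y,\lambda,a)=(y_*,\lambda_*,a_*)\ \text{ on }[T_1,T-T_2],\qquad m>0\ \text{ on }(T-T_2,T].
$$

*b) If $Q\notin(Q_-,Q_+)$, then $a\in\{0,1\}$ almost everywhere, for every $T$.*

*Proof.* a) We have $(\lambda-\lambda_*)'=(\lambda-\lambda_*)-Q(H'(\bar y)-H'(y_*))$. Solve forwards from $(y_*,\lambda_*)$ with $a=0$. Then $\bar y$ decreases, $\lambda<\lambda_*$, and $\lambda$ reaches $0$ after a finite time $T_2$. Solve backwards from the same point with $a=1$. Then $\bar y<y_*$, $\lambda>\lambda_*$ and $\bar y'\ge g_*-y_*$, so $\bar y$ reaches $0$ after a finite time $T_1$. These two pieces and the constant one form the solution of Theorem 1.

b) Suppose that $\{0<a<1\}$ has positive measure. On this set $\lambda=\lambda_*$. Almost everywhere on it we get, in turn, $\lambda'=0$, $QH'(\bar y)=\lambda_*$, $\bar y'=0$ and $\bar y=ag_*\in(0,g_*)$. This gives (4). □

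**Proposition 2 (Active excitatory cell).** *Let $p_*\in(Q_-,Q_+)$, and let $e_*$ solve*

$$e+\kappa E(e)=\kappa\big(p_*+a_*(b_*-p_*)+H(y_*)\big).$$

*Assume $Q=p_*(1+\kappa E'(e_*))$. Then, for each $\eta>0$, $(\bar y,\bar e,\lambda,p,a)$ is within $\eta$ of $(y_*,e_*,\lambda_*,p_*,a_*)$ outside a set of times whose measure is bounded independently of $T$.*

*Proof.* The starred values form a constant solution of (2). Comparing with it, (3) bounds the integral of $(\delta\bar y)^2+\delta E'\delta\bar e$ independently of $T$. A bounded solution on $\mathbb R$ for which this integrand vanishes is the constant one, since boundedness determines $p,\lambda,a,\bar e$ in turn.

By compactness, a sufficiently small integral over a sufficiently long interval centred at $t$ therefore forces $(\bar y,\bar e,\lambda,p)$ to be close to the constant state on $[t-1,t+1]$. This applies to all $t$ outside a set of bounded measure.

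Near the constant state, differentiating $m'=(p-b)p'-G(b)\lambda'$ gives $m''=K(A-a)$. Here $K>0$ is defined in (5) below, and $A$ is a continuous function of the state, equal to $a_*$ at the constant state. So $|m|''\ge c$ wherever $m\ne0$. If $m$ were nonzero somewhere in $[t-\frac12,t+\frac12]$, then $|m|$ would reach $c/8$ in $[t-1,t+1]$, which closeness excludes. Thus $m=0$ and $a=A$ near $t$. □

## 4. Optimal control problem

From now on $T$ is fixed, and $p,\lambda,b,m,a,r$ are the functions of time given by Theorem 1. They do not involve $u_\pm$. We assume that the control range suffices to hold the T-cell at either level:

**(U)** $\quad u_-<p+r$ and $b+r<u_+$ on $[0,T]$.

**Remark 2.** For a silent cell, (U) holds for every $T$ if $u_-=0$, $H(0)\ge0$ and $u_+$ is large. The same is true if $E$ is affine with small coefficients. So (U) is compatible with both propositions. □

Put $\ell=\varepsilon^{1/3}$ and $w(t,z)=W(z;p,\lambda)-\min(0,m)\ge0$. Define

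$$
\sigma_+=\int_p^b\frac{w(t,z)\,dz}{u_+-r-z},\qquad \sigma_-=\int_p^b\frac{w(t,z)\,dz}{z+r-u_-},\qquad\sigma=\sigma_++\sigma_-,
$$

$$
v=\Big(G(b),\frac{\kappa(b-p)}\tau\Big),\quad k_1=p|H''(\bar y)|,\quad k_2=pE''(\bar e),\quad K=k_1v_1^2+k_2v_2^2. \tag{5}
$$

These functions of $t$ are continuous, and $\sigma_\pm>0$. The frequency coefficient is

$$
\boxed{\ \nu(t)=\left(\frac{K\,a^2(1-a)^2}{12\,\sigma}\right)^{1/3}}
$$

Finally, let $J_0=\int_0^T\big(\frac12(1-a)p^2+\frac12ab^2-Q(Z+r)\big)dt$.

**Lemma 1.** *Uniformly over all controls, $J_\varepsilon(u)=J_0+\mathcal E(u)+O(\varepsilon)$, where*

$$
\mathcal E(u)=\int_0^T\big(w(t,z)+pB\big)dt,\qquad B=r+H'(\bar y)(y-\bar y)-E'(\bar e)(e-\bar e)-R\ \ge\ c(y-\bar y)^2 .
$$

*Proof.* Integration by parts, using (1) and (2), gives

$$
\int(Q-p)u=\int pE'(\bar e)e,\qquad\int\lambda G(z)=\int pH'(\bar y)y,\qquad\int pu=\int p(z+R)+O(\varepsilon).
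$$

Hence

$$
J_\varepsilon=\int\Big(W(z;p,\lambda)-\tfrac12p^2+p\big(H'(\bar y)y-E'(\bar e)e-R\big)\Big)dt+O(\varepsilon).
$$

The same computation gives $J_0$, with $(W,y,e,R)$ replaced by $(am,\bar y,\bar e,r)$. Subtract, noting that $am=\min(0,m)$. The bound on $B$ follows from (B) and (C). □

**Lemma 2.** $\displaystyle\limsup_{\varepsilon\to0}\ell^{-2}\inf\mathcal E\le\frac32\int_0^T\sigma\nu\,dt$.

*Proof.* Fix a continuous function $n>0$. Divide $[0,T]$ into $\lceil\ell^{-1}\int n\rceil$ intervals, or cells, over which $n$ has equal integrals. Their lengths are $L=(1+o(1))\ell/n$.

Call a cell *flat* if both $m$ and $m'$ have a zero in it. As $m'$ is Lipschitz, $|m|\le C\ell^2$ on such a cell. There let $\chi$ be the indicator of the centred interval of length $\int_{\rm cell}a$. On any other cell $m$ is of one sign or strictly monotone. So $a$ is already the indicator of an interval, possibly empty, and we put $\chi=a$. For $\zeta=p+\chi(b-p)$ we get

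$$
\int w(t,\zeta)=\int|m|\,|\chi-a|\le C\ell^2\operatorname{meas}\{0<|m|\le C\ell^2\}=o(\ell^2).
$$

Fix a small $\eta>0$. Let $z$ obey $\varepsilon z'=u_+-\eta-r-z$ while $z<\zeta$, and $\varepsilon z'=u_-+\eta-r-z$ while $z>\zeta$. Once $z$ meets $\zeta$, let it follow $\zeta$ until the next jump. By (U) each pursuit lasts $O(\varepsilon)$, so $z=\zeta$ outside a set of measure $O(\ell^2)$.

After an initial time $O(\varepsilon)$ we have $p\le z\le b$. With $z$ as integration variable, a pursuit then contributes at most $\varepsilon(\sigma_\pm+C\eta+o(1))$ to $\int w$. Each cell accounts for at most one jump in each direction, whence

$$
\int w(t,z)\le\ell^2\Big(\int\sigma n+C\eta+o(1)\Big). \tag{6}
$$

Let $X(t)=\int_0^t(\chi-a)$, and let $\hat a$ be the cell average of $a$, so that $\hat a\to a$ in $L^2$. The function $X=O(\ell)$ vanishes off the flat cells. On them, up to an error $o(\ell)$ in $L^2(0,T)$, it is a sawtooth with mean zero and mean square $\hat a^2(1-\hat a)^2L^2/12$. Thus

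$$
X/\ell\rightharpoonup0,\qquad\limsup\,\ell^{-2}\!\int\tfrac12KX^2\le\int\frac{\sigma\nu^3}{2n^2}. \tag{7}
$$

Define $y$, $e$ and $u=\varepsilon z'+z+R$ from $z$ by (1), and put $Y=(y-\bar y,e-\bar e)$. Gronwall's lemma first gives $Y=O(\ell)$. Linearizing, we find a bounded matrix $M(t)$, independent of $\varepsilon$, such that

$$
Y-vX=\int_0^tM(Y-vX)+\int_0^t(Mv-v')X+O(\ell^2).
$$

By (7) the second integral is $o(\ell)$ uniformly in $t$, so $Y=vX+o(\ell)$. In particular $R=r+o(1)$, and $u$ is admissible for small $\varepsilon$. Also $\int pB=\frac12\int KX^2+o(\ell^2)$.

Letting $\eta\to0$, (6) and (7) give the bound $\int\sigma\big(n+\nu^3/(2n^2)\big)$. To finish, approximate $\nu+1/j$ almost everywhere by uniformly bounded continuous functions $n\ge1/j$, and let $j\to\infty$. □

Now let $u$ be any optimal control. The estimates below are uniform over this choice. By Lemmas 1 and 2,

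$$
\mathcal E(u)\le C\ell^2. \tag{8}
$$

We use the maximum principle for dynamics that are Lipschitz in the state [Cl, Theorem 22.26]. For an autonomous problem with free endpoint, it provides a normal co-state satisfying the adjoint inclusion and the transversality condition. The control minimizes the Hamiltonian, and the minimum is constant in time.

Write the co-states of $(e,y,z)$ as $\big(\tau(Q-P)/\kappa,\,-\Lambda,\,\varepsilon(P+\phi)\big)$. For some $\gamma(t)$ in the generalized gradient of $G$ at $z(t)$, we obtain

$$
\begin{cases}
\tau P'=P-Q+\kappa(P+\phi)E'(e), & P(T)=Q,\\
\Lambda'=\Lambda-(P+\phi)H'(y), & \Lambda(T)=0,\\
\varepsilon(P+\phi)'=P+\phi-z+\Lambda\gamma, & (P+\phi)(T)=S_1'(z(T)).
\end{cases} \tag{9}
$$

Moreover $u=u_+$ where $\phi<0$, and $u=u_-$ where $\phi>0$. Constancy of the Hamiltonian reads

$$
W(z;P,\Lambda)+\varepsilon\phi z'=h_\varepsilon(t):=\mathrm{const}+\tfrac12P^2+PR-\Lambda y+(Q-P)e/\kappa. \tag{10}
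$$

The product $\varepsilon\phi z'=\phi(u-z-R)$ is continuous, so (10) holds at every $t$.

The last line of (9) gives $|P+\phi|(t)\le C(1+\sup_{s\ge t}|\Lambda(s)|)$. By Gronwall's lemma, $\phi$ and $\varepsilon\phi'$ are uniformly bounded, and $P,\Lambda,h_\varepsilon$ are uniformly Lipschitz.

A *bang arc* is a component of $\{\phi\neq0\}$. It is *interior* if $\phi$ vanishes at both ends. A *singular arc* is a component of $\{\phi=0\}$. From now on $\chi=\mathbf 1_{\{z>\theta\}}$ and $\zeta=p+\chi(b-p)$.

**Lemma 3.** *As $\varepsilon\to0$, $\chi\to a$ weakly\*, and $(y,e,P,\Lambda)\to(\bar y,\bar e,p,\lambda)$ uniformly. Moreover, uniformly in $t$,*

$$
w(t,z)+\varepsilon\phi z'=o(1). \tag{11}
$$

*Proof.* The definition of $w$ gives

$$
w\ge\tfrac12(z-\zeta)^2,\qquad w\ge|m|\,|\chi-a|,\qquad w(t,\theta)\ge\tfrac12(\theta-Q)^2. \tag{12}
$$

By (8), $z-\zeta\to0$ in $L^2$, and $y\to\bar y$ in $L^2$, hence uniformly. Any weak* limit of $\chi$ equals $a$ on $\{m\ne0\}$ by (12). It also equals $a$ on $\{m=0\}$ by the equation for $y$, since $G(b)>0$ there. Thus $z\rightharpoonup Z$. The equation $\tau e'=-e+\kappa(\varepsilon z'+z+R)$ now gives $e\to\bar e$ uniformly.

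By (U), there is $\rho>0$ such that, for small $\varepsilon$,

$$
\pm z'\ge c/\varepsilon\quad\text{whenever } u=u_\pm\ \text{ and }\ p-\rho\le z\le b+\rho. \tag{13}
$$

Since $p$ and $b$ are Lipschitz, a bang arc passes through this strip at most once, monotonically and in time $O(\varepsilon)$.

A bang arc on which $|\phi|$ reaches $\eta$ has length at least $c\eta\varepsilon$. By (13), it spends time at most $C\rho'\varepsilon$ within a distance $\rho'\le\rho$ of $p$ or $b$. If $\rho'$ is small in terms of $\eta$, then $w\ge\rho'^2/2$ on at least half of the arc. By (8), the total length of such arcs tends to zero.

Hence $\phi\to0$ in measure, and (9) gives $(P,\Lambda)\to(p,\lambda)$ uniformly. By (10), $h_\varepsilon\to\min(0,m)$ in measure. This convergence is uniform because the $h_\varepsilon$ are uniformly Lipschitz, and (11) follows. □

**Theorem 2 (Structure of the optimal controls).** *Assume (A)–(D) and (U), and let $\varepsilon$ be small. Every optimal control consists of $O(\varepsilon^{-1/3})$ arcs. Apart from possible bang arcs of length $o(1)$ at $0$ and $T$, they follow this cyclic order:*

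1. *$u=u_+$ for a time $O(\varepsilon)$, while $z$ rises from $p+o(1)$ through $\theta$ to $b+o(1)$;*
2. *a singular arc with $z=b+o(1)$ and $u=b+r+o(1)$;*
3. *$u=u_-$ for a time $O(\varepsilon)$, while $z$ falls through $\theta$ to $p+o(1)$;*
4. *a singular arc with $z=p+o(1)$ and $u=p+r+o(1)$.*

*Interior bang arcs occur only where $m=o(1)$. A singular arc between two of them lasts at least $c\sqrt\varepsilon$. The first and last singular arcs may reduce to points.*

*Proof.* *Step 1: bang arcs.* By (11) and (12), at a zero of $\phi$ we have $z=\zeta+o(1)$ and $|z-\theta|\ge c$. So an interior bang arc begins and ends in the strip (13), and therefore stays in it. From (9),

$$
\varepsilon\phi'=\alpha\phi-D,\qquad D=z-\hat P-\Lambda\gamma,
$$

where $\alpha=1-\varepsilon\kappa E'(e)/\tau$, and $\hat P=P-\frac\varepsilon\tau\big((1+\kappa E'(e))P-Q\big)$ is uniformly Lipschitz. Since $\Lambda\ge-o(1)$, we have $1-\Lambda G''(z)\ge\frac12$ for $z\neq\theta$.

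Suppose that an interior arc with $u=u_+$ does not meet $\theta$. Then $D$ is strictly increasing on it, by (13). The derivative of $\phi\exp(-\int\alpha/\varepsilon)$ can thus change sign only from positive to negative. This is impossible for a function that is negative between two zeros. The case $u=u_-$ is symmetric.

So each interior bang arc crosses $\theta$ exactly once and joins the two levels. Both levels then have $w=o(1)$, which gives $m=o(1)$. Integration in $z$ shows that

$$
\int_{\rm arc}w\,dt=\varepsilon\big(\sigma_\pm(t)+o(1)\big), \tag{14}
$$

where $t$ is any time in the arc. By (8) there are $O(1/\ell)$ such arcs. The other bang arcs have length $O(\ell^2)$, since $w\ge\rho^2/2$ outside the strip.

On a singular arc $D=0$, so $z$ is uniformly Lipschitz there and $u=\zeta+r+o(1)$. This proves the cyclic order.

*Step 2: length of the singular arcs.* Let $I=[t_1,t_2]$ run from the start of an interior bang arc to the end of the next one. Its length $L$ is at least $c\varepsilon$. It suffices to show that $L\ge c\sqrt\varepsilon$, so assume $L\le\sqrt\varepsilon$.

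The values $z(t_1)$ and $z(t_2)$ are within $o(1)$ of the same level. Replace $z$ on $I$ by its affine interpolant $\tilde z$. Then $\varepsilon\tilde z'=o(1)$, so the corresponding control is admissible by (U). Outside $I$ keep the original control.

Let $\delta$ denote the resulting changes. We have $\delta y,\delta e=O(L)$ on $I$, and $\delta z(t_2)=0$. For $t\ge t_2$ we have $\varepsilon\,\delta z'=-\delta z-\delta R$, so Gronwall's lemma bounds all three changes by $CL$. Integration by parts with (9) gives the exact identity

$$
\begin{aligned}
\delta J_\varepsilon={}&\int_{t_1}^T\Big(\phi\,\delta u+\tfrac12(\delta z)^2-\Lambda(\delta G-\gamma\,\delta z)-(P+\phi)\big(\delta R-H'(y)\delta y+E'(e)\delta e\big)\Big)dt\\
&+\varepsilon\big(\delta S_1-S_1'(z(T))\,\delta z(T)\big).
\end{aligned}
$$

After $t_2$ the integrand is $O(L^2)$, except where $|z-\theta|\le CL$, and there it is $O(L)$. That set has measure $O(\varepsilon L)$ per bang arc. Hence everything outside $I$, including the terminal term, contributes $O(L^2)$.

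On $I$ we have $\delta u=\varepsilon\,\delta z'+\delta z+O(L)$, and $\delta z$ vanishes at both ends. By (9),

$$
\int_I\phi\,\delta u=\int_I(z-P-\Lambda\gamma)\,\delta z+O(L^2).
$$

Consequently

$$
0\le\delta J_\varepsilon=\int_I\big(W(\tilde z;P,\Lambda)-W(z;P,\Lambda)\big)dt+O(L^2).
$$

Convexity of $W$ on each side of $\theta$, together with (10) at $t_1$ and $t_2$, gives $W(\tilde z;P,\Lambda)\le h_\varepsilon+CL$. By (10) again, the integrand is at most $\varepsilon\phi z'+CL$. Now $\phi z'\le0$ on $I$. By (11), $\varepsilon\phi z'\le-c$ while $z$ is near $\theta$, which lasts at least $c\varepsilon$. We conclude that $0\le-c\varepsilon+CL^2$. □

**Theorem 3 (The cube-root law).** *Assume (A)–(D) and (U). For an optimal control, let $N_\varepsilon(I)$ be the number of upward crossings of the firing threshold $\theta$ in an interval $I\subset[0,T]$. Then, as $\varepsilon\to0$,*

$$
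\varepsilon^{1/3}N_\varepsilon(I)\to\int_I\nu\,dt,\qquad
\min J_\varepsilon=J_0+\frac32\,\varepsilon^{2/3}\int_0^T\sigma\nu\,dt+o(\varepsilon^{2/3}).
$$

*Proof.* Give each upward crossing the mass $\ell$, and let $\mu$ be a weak limit of these measures along a subsequence. Crossings alternate, so the downward ones give the same limit. By (14),

$$
\liminf\,\ell^{-2}\!\int w\ge\int\sigma\,d\mu. \tag{15}
$$

To estimate $\int pB$, put $Y_1=y-\bar y$ and $Y_2=e-\bar e-\kappa\varepsilon z/\tau$. By Lemma 3 and (12), $Y_i'=(\chi-a)v_i+o(1)$ in $L^1$.

On an interval $I$ of length $L$, for every absolutely continuous $f$ and constant $s$,

$$
\int_If^2\ge\frac1{2L}\iint_{I\times I}\big(f(t)-f(t')\big)^2\ge\frac{s^2L^3}{12}-|s|L^2\int_I|f'-s|. \tag{16}
$$

Fix $\eta>0$ and continuous functions $\psi>0$ and $\tilde a:[0,T]\to[0,1]$. Cut $[0,T]$ at all crossings and at all multiples of $\ell/\eta$. On each piece, evaluate $\tilde a,\psi,v,k_i,K$ at the left end, and put $\omega=|\chi-\tilde a|$.

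By Taylor's formula, $pB\ge\frac12\sum_i\hat k_iY_i^2-C\varepsilon$ on each piece, with nonnegative constants $\hat k_i=k_i+o(1)$. Applying (16) with $s=(\chi-\tilde a)v_i$, we obtain

$$
\int pB\ge\sum_{\rm pieces}\frac{K\omega^2L^3}{24}-\frac{C\ell^2}{\eta^2}\big(\|a-\tilde a\|_{L^1}+o(1)\big).
$$

Since $\omega(1-\omega)=\tilde a(1-\tilde a)$, the arithmetic-geometric mean inequality gives

$$
\frac{K\omega^2L^3}{24}+(1-\omega)\psi\ell^3\ge\frac32\Big(\frac{K\tilde a^2(1-\tilde a)^2}{12}\Big)^{1/3}\psi^{2/3}\ell^2L .
$$

A piece starting at an upward crossing has $1-\omega=\tilde a$. One starting at a downward crossing has $1-\omega=1-\tilde a$. There are at most $1+\eta T/\ell$ other pieces. Hence

$$\limsup\,\ell\sum(1-\omega)\psi\le\int\psi\,d\mu+C\eta.$$

Let $\varepsilon\to0$, then $\tilde a\to a$ in $L^1$, then $\eta\to0$. With (15) and Lemmas 1 and 2, this yields

$$
\frac32\int\sigma\nu\,dt\ \ge\ \limsup\frac{\mathcal E(u)}{\ell^2}\ \ge\ \liminf\frac{\mathcal E(u)}{\ell^2}\ \ge\ \int(\sigma-\psi)\,d\mu+\frac32\int\sigma^{1/3}\psi^{2/3}\nu\,dt .
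$$

The choice $\psi=\sigma$ gives equality, and with it the expansion of the value. Next take $\psi=\sigma+sf$, with $f$ continuous and $|s|$ small. The right side is maximal at $s=0$, so its derivative there vanishes. This says that $\int f\,d\mu=\int f\nu\,dt$. Thus $\mu=\nu\,dt$ for every subsequence. □

In the original units the episode rate is $\nu\,\tau_T^{-1/3}\tau_I^{-2/3}$. Under the hypotheses of Proposition 2, $\nu$ is close to a positive constant over most of a long horizon. For a silent cell we can say more.

**Theorem 4 (Exact periodicity).** *Assume (A)–(D), (U), $E\equiv0$, $Q\in(Q_-,Q_+)$ and $T>T_1+T_2$. For small $\varepsilon$, every optimal control, together with its potentials $V_I$ and $V_T$, is exactly periodic on an interval $[T_1+o(1),\,T-T_2+o(1)]$. A period consists of the four arcs of Theorem 2 and has length*

$$
\big(1+o(1)\big)\left(\frac{12\,\sigma_*\,\varepsilon}{Q\,|H''(y_*)|\,g_*^2\,a_*^2(1-a_*)^2}\right)^{1/3},
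$$

*where $\sigma_*$ is the constant value of $\sigma$ on $[T_1,T-T_2]$. The T-cell fires during a fraction $a_*+o(1)$ of each period.*

*Proof.* By Proposition 1 and Theorems 2 and 3, the first and last interior bang arcs occur at $T_1+o(1)$ and $T-T_2+o(1)$. So every interior bang arc lies between two singular arcs of positive length. Between the first and the last, $(y,\Lambda)=(y_*,\lambda_*)+o(1)$.

Here $P=\hat P=Q$. On singular arcs $z$ therefore equals $Q$ or $b(Q,\Lambda)$ exactly. Identity (10) becomes

$$
W(z;Q,\Lambda)+\varepsilon\phi z'+F(y,\Lambda)=h,\qquad F(y,\Lambda)=\Lambda y-QH(y),
$$

with $h$ constant. For the $j$-th interior bang arc, let $\xi_j=(y_j,\Lambda_j)$ be the value of $(y,\Lambda)$ at the end where $z=Q$. Let $\xi_j^+$ be its value at the other end, where $z=z_j^+=b(Q,\Lambda_j^+)$. Then

$$
F(\xi_j)=h,\qquad m(Q,\Lambda_j^+)=F(\xi_j)-F(\xi_j^+),\qquad\xi_j^+-\xi_j=O(\varepsilon). \tag{17}
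$$

Since $\partial_\lambda m\le-c$ near $\lambda_*$, it follows that $\Lambda_j=\lambda_*+O(\varepsilon)$.

*Step 1: location of the switches.* The function $F_*=F(\cdot,\lambda_*)$ is uniformly convex with minimum at $y_*$, and $F_*(y_j)=h+O(\varepsilon)$. On the upper singular arcs $y'=g_*-y_*+o(1)>0$. On the lower ones $y'=-y_*+o(1)<0$. By Theorem 2, $|y_{j+1}-y_j|\ge c\sqrt\varepsilon$, and this difference is positive exactly when the $j$-th arc is rising.

There are $O(1/\ell)$ arcs, so some singular arc between them lasts at least $c\ell$. Hence $|y_j-y_*|\ge c\ell$ for some $j$. This gives $h-F_*(y_*)\ge c\ell^2$, and then $|y_j-y_*|\ge c\ell$ for all $j$.

If $y_j$ and $y_{j+1}$ were on the same side of $y_*$, their values of $F_*$ would differ by at least $c\ell\sqrt\varepsilon\gg\varepsilon$, which is impossible. So all rising arcs have $y_j\le y_*-c\ell$, and all falling arcs have $y_j\ge y_*+c\ell$.

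*Step 2: arcs of the same direction coincide.* Along a bang arc take $z$ as the independent variable. With $s=u_\pm-z-H(y)$, which is bounded away from zero,

$$
\frac{dy}{dz}=\varepsilon\frac{G(z)-y}{s},\qquad\frac{d\Lambda}{dz}=\varepsilon\frac{\Lambda-(Q+\phi)H'(y)}{s},\qquad\frac{d\phi}{dz}=\frac{\phi+Q-z+\Lambda G'(z)}{s}.
$$

The data at $z=Q$ are $(\xi_j,0)$. The three fractions are bounded and uniformly Lipschitz in $(y,\Lambda,\phi)$.

Let $\delta$ now denote the difference between two arcs of the same direction. Gronwall's lemma gives $|\delta\xi^+-\delta\xi|\le C\varepsilon(|\delta\xi|+|\delta z^+|)$. Since $|\delta z^+|\le C|\delta\xi^+|$, we get $|\delta\xi^+-\delta\xi|\le C\varepsilon|\delta\xi|$.

As $F$ is $C^2$, the second identity in (17) gives $|\delta\Lambda^+|\le C\varepsilon|\delta\xi|$. Hence $|\delta\Lambda|\le C\varepsilon|\delta y|$. The first identity in (17) and Step 1 now yield

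$$
c\ell\,|\delta y|\le C|\delta\Lambda|\le C\varepsilon|\delta y|.
$$

Therefore $\delta\xi=0$.

Thus all rising arcs are time translates of each other, and so are all falling arcs. The intermediate singular arcs of each kind solve the same autonomous Lipschitz system for $(y,\Lambda)$ from the same initial point. They end at the same value of the strictly monotone variable $y$, so they also coincide. This proves periodicity. The period follows from Theorem 3, and the firing fraction from Lemma 3. □

**Theorem 5 (Non-uniqueness).** *Under the assumptions of Theorem 4, there is a sequence $\varepsilon_k\to0$ such that, for each $\varepsilon_k$, the problem has at least two optimal controls.*

*Proof.* Suppose that the optimal control is unique for all small $\varepsilon$. By weak* compactness, the optimal state then depends continuously on $\varepsilon$ in the uniform norm.

Consider the interval $[T_1/2,\,T-T_2/2]$, whose ends lie on singular arcs. By (11)–(13), each visit of $z$ to a fixed small neighbourhood of $\theta$ during this interval is a complete monotone passage through it. The number of crossings is therefore locally constant in $\varepsilon$, hence constant. But it tends to infinity by Theorem 3. □

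**Remark 3.** In the setting of Theorem 4, take $x_l=0$, $z(0)=V_{T0}\le0$ and $S_1(z)=Qz/2$, with $u_\pm$ as in Remark 2. The initial state is then the one used in [DD]. We have $S'<\tau_TQ$, and the compatibility condition of [DD, Theorem 5] holds when its constant $\mathrm K$ is large. That theorem asserts a unique bang-bang control with one switch, which Theorems 2–5 exclude. Its proof uses the inequality $\tau_T\dot P_T>P_T+\mathrm K$ for large $\mathrm K$, and this does not follow from the adjoint equation. □

**Remark 4.** If $G(z)=z-\theta$ on $[\theta,2\theta]$, the constants in Theorem 4 are $b_*=2\theta-Q$, $g_*=\theta-Q$ and $\lambda_*=2(\theta-Q)$. In the limit, the optimal pulses overshoot the firing threshold by exactly as much as the pauses undershoot it. □

**Remark 5.** We do not estimate how small $\tau_T/\tau_I$ must be. An inhibitory threshold inside the reachable range, a strictly concave excitatory response and a terminal cost of order one are not covered. The pulses are optimal for a functional that rewards stimulation, and no clinical conclusion is claimed. □
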